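# The Logarithmic Price of Sparse Flexibility in Markovian Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A few well-chosen skills give a network of heterogeneous servers the capacity of full flexibility. We study how much congestion this economy costs. The setting is an open network with $M$ servers, $K$ classes, Poisson arrivals, exponential service requirements, Markovian routing, and arbitrary server- and class-dependent rates. Servers can be preempted, divide their effort, and collaborate.

For every fully flexible policy with finite mean queue lengths, we show that some structure with $O(M+K)$ skills matches all of those means at the same arrival rates, up to a logarithmic factor and explicit additive terms. In a parallel system, the optimal mean number of customers rises from $J$ to at most $C(J+K)\log(2MK\Lambda)$, where $\Lambda$ is the ratio of the extreme arrival rates and $C$ is an absolute constant. This factor depends on neither the load nor the service rates. Its order cannot be improved: for each $d\ge2$, there are arbitrarily large parallel systems in which every structure with $d(M+K)$ skills loses a factor of order at least $\log K/\log d$. The proof combines linear-size $\ell_1$ sparsifiers with complex hypercontractivity. We do not claim that the resulting policy can be computed efficiently.

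## 1 Introduction

This paper asks how much cross-training is needed to keep queues nearly as short as they would be if every server were trained for every task. The answer we seek should allow arbitrary service rates and routing, and should hold at every stable load.

Andradóttir, Ayhan, and Down [1] studied the corresponding question for throughput. They call a flexibility structure *capacity effective* if it attains the capacity of full flexibility and has the whole network as its only bottleneck. They showed that chaining, introduced by Jordan and Graves [10], can fail this test when servers are heterogeneous, and they left waiting times and holding costs for further study. The distinction matters. We will see that a capacity effective structure can increase the mean number of customers by a factor proportional to the size of the system.

Indices for comparing structures are developed by Iravani et al. [9] and Andradóttir et al. [2]. Guarantees for sparse structures are known in several settings. Chou et al. [7] and Chen et al. [6] use graph expansion in single-period models. Tsitsiklis and Xu [15] obtain vanishing delay in large systems of identical servers.

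Closest to our question is the work of Shi et al. [13], refined by Varma and Maguluri [17]. They show that $M+K$ skills match full flexibility in a fixed parallel system as the load tends to one, when a server's speed does not depend on the class. For heterogeneous rates, a tree of activities suffices in heavy traffic under complete resource pooling; see Harrison and López [8] and Bell and Williams [4]. Zhao and Mukherjee [18] prune heterogeneous rate matrices in a subcritical many-server limit. These results are sharper than ours within their regimes. We know of no earlier queue length guarantee for sparse structures that is uniform over service rates and loads and has only logarithmic dependence on system size.

We prove such a guarantee for Markovian networks with preemptive, collaborative service, and we show that the logarithm is necessary. The proof uses the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [12] and a Poisson variant of Beckner's inequality [3]. The main new step converts any policy into one whose allocations always stay within a constant factor of fixed values, while controlling the increase in queue lengths.

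Section 2 describes the results informally, and Section 3 defines the model. Section 4 states the upper bound, and Section 5 constructs the structure and policy that achieve it. Section 6 gives lower bounds, and Section 7 concludes. Most proofs are in the appendices.

## 2 Overview of Results

Consider $K$ queues in parallel, served by $M$ servers. Choose any fully flexible policy with finite mean queue lengths, and call it the *benchmark*. It may use all $MK$ skills. Record the long-run fraction $\delta_{j,k}$ of its time that server $j$ spends at class $k$.

From $\delta$ alone, one can select $O(M+K)$ skills that reproduce the service rates of every allocation lying between $\delta/2$ and $3\delta/2$. However, the benchmark need not stay in that range. It may use a skill rarely and at full strength, for instance to occupy a server whose usual queue has emptied.

We show that these bursts can be removed. The new policy responds to the same random fluctuations as the benchmark, but more slowly by a logarithmic factor. Its queues are longer by the same factor, apart from additive terms. In a network, one of these terms is the square root of the mean work headed for the class.

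Bursts can also be valuable. We give systems in which full flexibility uses them to avoid idleness, while every sparse structure must instead hold safety stocks that are longer by a logarithmic factor.

## 3 Queueing Model

Class $k\in\{1,\dots,K\}$ receives outside arrivals according to a Poisson process of rate $\alpha_k\ge0$. Each visit to a class requires an exponential amount of work with mean one, and each class is served in order of arrival. After service at $k$, a customer moves to $k'\ne k$ with probability $p_{k,k'}$ or leaves with probability $p_{k,0}$. All these primitives are independent.

Let $P$ be the routing matrix and put $R=I-P'$. We assume that all customers eventually leave, and that the vector $\lambda=R^{-1}\alpha$ of total arrival rates is positive. The system is *parallel* if $P=0$.

Server $j\in\{1,\dots,M\}$ works at rate $\mu_{j,k}\ge0$ on class $k$ if trained for it. A *structure* is a set $F$ of skills $(j,k)$, and $\bar F$ denotes full flexibility. An *allocation* is a nonnegative array $u$ with $\sum_{k=0}^K u_{j,k}=1$ for every $j$, where $u_{j,0}$ is idleness. It *uses only $F$* if $u_{j,k}=0$ whenever $k\ge1$ and $(j,k)\notin F$. Rates are additive, so a nonempty class $k$ is served at rate
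$$s_k(u)=\sum_j\mu_{j,k}u_{j,k}.$$

A *policy* $\pi$ chooses the allocation $u(t)$ from the observed past, possibly with randomization. It may preempt, and it does not observe residual requirements or future routes. The network starts empty. With $Q_k(t)$ the number of class $k$ customers, define
$$q_k(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EQ_k(x)\,dx.$$
For positive holding costs $c$, let $J_c(F)$ be the infimum of $c\cdot q(\pi)$ over policies using only $F$. We write $J(F)$ when all costs equal one.

For a nonempty set $\Gamma$ of classes, let $\gamma_F(\Gamma)$ be the largest $\gamma$ such that some allocation using only $F$ has $s_k(u)\ge\gamma\lambda_k$ for all $k\in\Gamma$. This is the allocation LP of [1]. We assume throughout that
$$\bar\gamma=\gamma_{\bar F}(\{1,\dots,K\})>1.$$
Following [1], $F$ is *efficient* if $\gamma_F(\{1,\dots,K\})=\bar\gamma$. It is *robust* if $\gamma_F(\Gamma)>\gamma_F(\{1,\dots,K\})$ for every nonempty proper subset $\Gamma$. It is capacity effective if it has both properties.

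A *transition* is a pair $a=(k,k')$ of elements of $\{0,\dots,K\}$ whose nominal rate $\nu_a$ is positive, where $\nu_{(0,k')}=\alpha_{k'}$ and $\nu_{(k,k')}=\lambda_kp_{k,k'}$ for $k\ge1$. It changes the queue lengths by $\Delta_a=e_{k'}-e_k$, with $e_0=0$. Replacing $\lambda_k$ by $s_k(u)$ defines $\nu_a(u)$, and
$$\sum_a\nu_a(u)\Delta_a=\alpha-Rs(u).\tag{1}$$

Our bounds involve three parameters:

- $\ell$ is the largest column sum of $R^{-1}$, that is, the largest expected number of services remaining for a customer.
- $D\le2K$ is the largest number of transitions entering or leaving one class.
- $\Lambda=\nu_{\max}/\nu_{\min}$.

Put $H=2MK\ell\Lambda$. This number does not involve the service rates, and it is unchanged when all arrival rates are scaled. A parallel system has $\ell=1$ and $D=2$. We write $|x|$ for the sum of the entries of a nonnegative vector, and $C$ for an absolute constant that may change from line to line.

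## 4 Matching Full Flexibility

The main theorem compares all queues simultaneously. The quantity $w_k$ in its statement is the mean amount of class $k$ work still required by the customers in the network. In a parallel system, $w_k=q_k$.

**Theorem 1** *In the model of Section 3, let $\pi$ be any fully flexible policy for which $q=q(\pi)$ is finite, and put $w=R^{-1}q$. There is a structure $F$ with $|F|\le C(M+K)$ that has the following properties.*

*(i) It is efficient, and it is robust whenever full flexibility is robust.*

*(ii) For every $b\ge\sqrt{D\ell}$, some policy using only $F$ satisfies*
$$\sup_{t\ge0}\mathbb EQ_k(t)\le C\big(q_k+\sqrt{w_k}+b\big)\log\Big(H\Big(1+\frac{|q|}{b}\Big)\Big),\qquad k=1,\dots,K.\tag{2}$$

A small value of $b$ protects the classes that the benchmark keeps short. A larger value removes the load from the logarithm, as the next result shows.

**Corollary 1** *Each of the following bounds is attained by some structure $F$ with at most $C(M+K)$ skills that satisfies Theorem 1 (i).*

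*(i) In a parallel system with costs $c$ and $\chi=c_{\max}/c_{\min}$,*
$$J_c(F)\le C\big(J_c(\bar F)+|c|\big)\log(H\chi).$$

*(ii) In a network of arbitrary topology,*
$$J(F)\le C\big(J(\bar F)+K(D+\ell)\big)\log H.$$

**Proof.** Since $\bar\gamma>1$, a constant allocation yields a stable Jackson network, so $J_c(\bar F)$ is finite. Choose $\pi$ with $c\cdot q\le J_c(\bar F)+|c|$, and take $b=\sqrt{D\ell}+c\cdot q/|c|$. Then $|q|/b\le K\chi$, so the logarithm in (2) is at most $2\log(H\chi)$. Multiply (2) by $c_k$ and sum, using $\sqrt{w_k}\le w_k/\ell+\ell$. Part (i) follows from $w=q$, and part (ii) from $|w|\le\ell|q|$. ◇

## 5 Constructing the Structure and the Policy

Fix the benchmark $\pi$, and count any effort it gives to an empty class as idleness. As $q$ is finite, there is a sequence of times tending to infinity along which $\mathbb E|Q(t)|$ is bounded and $t^{-1}\int_0^t\mathbb Eu(x)\,dx$ converges. Call the limiting allocation $\delta$. By (1),
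$$s(\delta)=\lambda.\tag{3}$$
Appendix A proves the lemmas of this section and then Theorem 1.

### 5.1 Choosing the Skills

The structure in Theorem 1 is the union $F=F_1\cup F_2$ of the following two sets.

**Lemma 1** *There is a structure $F_1$ with $|F_1|\le C(M+K)$ such that, for every allocation $u$ with $\delta/2\le u\le3\delta/2$, some allocation $u'$ using only $F_1$ has $s(u')=s(u)$.*

**Lemma 2** *There is an efficient structure $F_2$ with $|F_2|\le M+3K$ that is robust whenever $\bar F$ is robust. Every structure containing $F_2$ has these two properties as well.*

### 5.2 Encoding the Benchmark

We next record how the benchmark responds to fluctuations in the transition counts. Fix $b\ge\sqrt{D\ell}$ and an integer $L\ge2$, and define
$$z_k=q_k+\sqrt{w_k}+b,\qquad\theta=\frac{b^2}{D},\qquad\tau=\frac{2\theta}{\nu_{\max}},\qquad\tau_a=\tau\Big\lceil\frac{\nu_{\max}}{\nu_a}\Big\rceil.$$
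Then $\theta\ge\ell\ge1$ and $2\theta\le\nu_a\tau_a\le4\theta$.

Consider all pairs $(a,t)$ in which $t<L\tau$ is a positive multiple of $\tau_a$. List them as $(a_i,t_i)$, $i=1,\dots,n$, with $t_i$ nondecreasing. A function of $n$ variables is *known at stage $m$* if it depends only on the coordinates with $t_i<m\tau$. Norms of functions on $\{-1,1\}^n$ refer to the uniform distribution.

In the next lemma, $\sigma_i$ indicates an excess or a shortage of transitions of type $a_i$ after time $t_i$. The array $W_m$ is the benchmark's response, and $X_m$ is the imbalance that remains.

**Lemma 3** *There are a number $h\ge\sqrt\theta/4$ and functions $W_1,\dots,W_L:\{-1,1\}^n\to\mathbb R^{M\times(K+1)}$ such that $W_m$ is known at stage $m$, has zero row sums, and satisfies $\|W_{m,j,k}\|_1\le2\delta_{j,k}$. Moreover, the functions*
$$X_m(\sigma)=h\sum_{i:\,t_i<m\tau}\sigma_i\Delta_{a_i}-\tau R\sum_{m'\le m}s\big(W_{m'}(\sigma)\big)\tag{4}$$
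*satisfy $\|X_{m,k}\|_1\le2z_k$ for all $m$ and $k$.*

### 5.3 Removing Bursts

Lemma 3 bounds the responses only on average, whereas Lemma 1 needs pointwise bounds. The next lemma supplies such bounds with high probability. It preserves linear identities such as (4), and it introduces no dependence on the future.

Call a random vector $\xi\in\mathbb R^n$ a *$v$-noise* if
$$\xi_i=\frac{\Pi_i(v_i)-v_i}{\sqrt v},$$
where the $\Pi_i$ are independent unit-rate Poisson processes and $v_i\in[0,v]$ is a function of $\xi_1,\dots,\xi_{i-1}$.

**Lemma 4** *Let $f_1,\dots,f_S$ be real functions on $\{-1,1\}^n$, and let $v\ge r\ge\max\{2,\log(3nS)\}$. There is a linear map $f\mapsto f^\sharp$, from real functions on $\{-1,1\}^n$ to real multilinear polynomials, such that:*

*(i) it sends each coordinate function to itself;*

*(ii) if $f$ depends only on the first $i$ coordinates, then so does $f^\sharp$;*

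*(iii) $\|f_j^\sharp(\xi)\|_r\le C\sqrt r\,\|f_j\|_1$ for every $j$ and every $v$-noise $\xi$.*

After a truncation, the map evaluates the multilinear extension of $f$ at a small imaginary argument. To see why this helps, consider $\prod_i(1+\epsilon\sigma_i)$, whose mean can be carried by rare large values. At an imaginary argument, each factor changes in phase to first order, but in modulus only to second order.

### 5.4 The Policy

Let $\varepsilon=\min\{1,\bar\gamma-1\}$ and $\eta=\varepsilon\nu_{\min}/(2K\ell)$. Then $\lambda+2\eta R^{-1}\mathbf 1\le(1+\varepsilon)\lambda$. Since $F_2$ is efficient, some allocation $\delta^0$ using only $F_2$ has $s(\delta^0)=\lambda+2\eta R^{-1}\mathbf 1$. The allocation $\bar u=(\delta+\delta^0)/2$ therefore satisfies
$$\alpha-Rs(\bar u)=-\eta\mathbf 1.\tag{5}$$

Put $G=H(1+|q|/b)$. For absolute constants $C_1,C_2,C_3$ chosen in Appendix A.6, set
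$$L=\lceil C_2G^3\rceil,\qquad r=C_3\log G,\qquad T=C_1r,\qquad v=8T\theta,\qquad\beta=\frac{\sqrt v}{hT}.$$
Apply Lemma 4 to the family of all entries of all the $W_m$ and $X_m$.

The policy divides time into *epochs*, each consisting of $L$ stages of length $T\tau$. It starts afresh in each epoch, and we measure time from the start of the current one.

When a class is empty, the controller simulates the transitions out of it, without moving any customer. Thus *potential* transitions of type $a$, real or simulated, have intensity $\nu_a(u(t))$ whatever the queue lengths are. Let $N_a$ count them, let $\tilde N_a$ be $N_a$ minus its integrated intensity, and put
$$\xi_i=v^{-1/2}\big(\tilde N_{a_i}(Tt_i)-\tilde N_{a_i}(Tt_i-T\tau_{a_i})\big).$$

At the start of stage $m$, every $\xi_i$ with $t_i<m\tau$ has been observed. The controller tests whether, entry by entry,
$$\beta|W_m^\sharp(\xi)|\le\delta/4\qquad\text{and}\qquad\beta|X_m^\sharp(\xi)|\le z.\tag{6}$$
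If every test so far in the epoch has passed, it provides the service rates of
$$\bar u+\beta W_m^\sharp(\xi)=\tfrac12\delta^0+\tfrac12\big(\delta+2\beta W_m^\sharp(\xi)\big)\tag{7}$$
throughout the stage. Otherwise it provides those of $\bar u$.

By linearity, $W_m^\sharp$ has zero row sums. Lemma 1 therefore shows that both sets of rates can be provided using only $F$. In both cases they are at most $2\lambda$.

## 6 Limits of Sparse Flexibility

### 6.1 The Logarithmic Factor

Let $d\ge2$ and $m\ge72d$ be integers, and put $n=m^8$ and $\omega=8d/m$. Consider a parallel system with $n$ *large* classes and $n$ *small* classes, all with arrival rate one.

Server $i\le n$ has rate $1-\omega$ at large class $i$, rate zero at the other large classes, and rate $(1-\omega)m$ at every small class. One further server, the *helper*, has rate
$$\mu_0=n\big(\omega+m^{-1}+m^{-2}\big)$$
at every large class and rate $\mu_0m$ at every small class. Thus $M=n+1$, $K=2n$, and $\Lambda=1$.

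**Theorem 2** *If $m$ exceeds an absolute constant, then in this system*
$$J(\bar F)\le C\,\frac{Km}{d}\log d,\qquad\text{while}\qquad J(F)\ge\frac1C\,\frac{Km}{d}\log K$$
*for every structure with $|F|\le d(M+K)$.*

For fixed $d$, this matches the factor in Corollary 1. The queues here are polynomially long, so an additive allowance of $K$ times a power of $\log K$ cannot absorb the gap. Letting $d$ grow shows that a general guarantee $J(F)\le A(J(\bar F)+K)$, for a constant $A\ge1$, requires $K^{1+\Omega(1/A)}$ skills.

The reason is that the servers can afford almost no idleness. Under full flexibility, a server whose large class is empty can work on any small class. With few skills, it reaches too little small work and must keep a stock of large customers instead. Logarithmic safety stocks are familiar from threshold policies [4]. Here they are forced by the lack of skills.

### 6.2 Additive Terms and Targeted Flexibility

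Part (i) of the next result shows that Corollary 1 needs an additive term. Part (ii) shows that capacity effectiveness alone does not control congestion. Its structure is the union of the two targeted structures studied in [1].

**Proposition 1** *Consider a parallel system with $M=K$, all $\mu_{j,k}=1$, and equal arrival rates.*

*(i) If the arrival rate is $1/2$, then $J(\bar F)\le1$ and $J(F)\ge K^2/(2|F|)$ for every $F$.*

*(ii) If the arrival rate is $1-1/K$ and $K\ge18$, then $F=\bigcup_k\{(k,k),(1,k),(k,1)\}$ is capacity effective. However, $J(F)\ge K^2/C$, whereas $J(\bar F)\le K-1$.*

Both results of this section are proved in Appendix B.

## 7 Concluding Remarks

For the Markovian networks considered here, the results suggest three design principles.

1. A bounded number of skills per server and class, on average, keeps the mean number of customers within a logarithmic factor of full flexibility, up to the additive term in Corollary 1. This holds for all service rates and all stable loads.
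2. Suitable skills can be found from the allocation LP together with the average allocation of a good fully flexible policy. Capacity effectiveness alone is not sufficient.
3. Rarely used skills have real value. In the worst case, recovering that value to within a constant factor takes polynomially many skills per class.

Several questions remain open. We do not know whether the term $\sqrt{w_k}$ is needed, or whether one structure can serve for all holding costs. We also do not know whether the ratio $\log K/\log d$ can always be attained when $d$ grows. It would be useful to find an efficiently computable policy, and to treat general service distributions and servers that cannot collaborate.

## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 1

Theorem 1 of [12] states the following. For a real matrix $A$ with $d$ columns and $0<\epsilon\le1$, there is a nonnegative diagonal matrix $B$ with $O(d/\epsilon^2)$ nonzero entries such that, in the usual $\ell_1$ norm,
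$$(1-\epsilon)\|Ax\|_1\le\|BAx\|_1\le(1+\epsilon)\|Ax\|_1\quad\text{for all }x.$$
(The earlier result of Talagrand [14] could be used instead, at the cost of a factor $\log(M+K)$ in the number of skills.)

Define $g_{j,k}=(e_j,\mu_{j,k}e_k)\in\mathbb R^{M+K}$ and $g_{j,0}=(e_j,0)$. Then $\sum u_{j,k}g_{j,k}$ lists the row sums of $u$, followed by $s(u)$.

Apply the theorem with $\epsilon=1/3$ to the rows $\delta_{j,k}g_{j,k}$, and multiply the weights by $3/4$. Comparing support functions gives an array $\delta'\ge0$ with $O(M+K)$ nonzero entries such that
$$\tfrac12\mathcal Z\subseteq\mathcal Z'\subseteq\mathcal Z,\qquad\mathcal Z=\sum[-1,1]\delta_{j,k}g_{j,k},\qquad\mathcal Z'=\sum[-1,1]\delta'_{j,k}g_{j,k}.$$

Let $y=\sum\delta_{j,k}g_{j,k}$ and $y'=\sum\delta'_{j,k}g_{j,k}$. Since $y'\in\mathcal Z$, the vector $y-y'$ is a nonnegative combination of the $g_{j,k}$. By Carathéodory's theorem, at most $M+K$ of them suffice. Let $F_1$ consist of the skills among these and in the support of $\delta'$.

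If $\delta/2\le u\le3\delta/2$, then
$$\sum u_{j,k}g_{j,k}\in y+\tfrac12\mathcal Z\subseteq(y-y')+(y'+\mathcal Z').$$
Each point on the right is a nonnegative combination of vectors $g_{j,k}$ with $k=0$ or $(j,k)\in F_1$. Its coefficients form the required allocation $u'$. ◇

### A.2 Proof of Lemma 2

The allocation LP for $\bar F$ has an optimal solution $\delta^*$ that uses at most $M+K$ skills. Put these in $F_2$, which makes it efficient.

Now suppose that $\bar F$ is robust. Draw an arc $k\to k'$ whenever some server $j$ has $\delta^*_{j,k}>0$ and $\mu_{j,k'}>0$. We claim that this digraph is strongly connected.

If it is not, some nonempty proper set $\Gamma$ has no outgoing arc. The servers working on $\Gamma$ under $\delta^*$ then have rate zero outside $\Gamma$. By robustness, the other servers can be reassigned to give each class $k\notin\Gamma$ more than $\bar\gamma\lambda_k$, without reducing service in $\Gamma$. Mix the result with a small multiple of an allocation that gives each class in $\Gamma$ more than $\bar\gamma\lambda_k$. Every class then receives more than $\bar\gamma\lambda_k$, a contradiction.

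The union of a spanning in-tree and out-tree with a common root is strongly connected and has fewer than $2K$ arcs. For each of these arcs, add a corresponding skill $(j,k')$ to $F_2$.

Given a class $k_0$, shift effort along a spanning out-tree of this subgraph rooted at $k_0$. Use small amounts that decrease sufficiently fast with depth. This strictly increases the service rate of every class except $k_0$, which proves robustness. Adding skills to an efficient structure leaves its capacity at $\bar\gamma$ and cannot decrease any $\gamma_F(\Gamma)$, so the last assertion follows. ◇

### A.3 Two Workload Estimates

Attach to each arriving customer its entire route and all its requirements, hidden from the benchmark. Let $V_k(t)$ be the class $k$ work still required by the customers present at time $t$. Let $A_k(x,t)$ be the class $k$ work brought by outside arrivals in $(x,t]$. By memorylessness and conservation of work,
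$$\mathbb EV(t)=R^{-1}\mathbb EQ(t),\qquad\int_x^ts_k(u(y))\,dy\ge A_k(x,t)-V_k(t).\tag{8}$$

Put $g=(R^{-1})_{k,k}\le\ell$. Customers who ever visit $k$ arrive at rate $\lambda_k/g$. The total class $k$ work of each is a geometric sum of exponentials, and so is exponential with mean $g$. Hence $\exp\{(\lambda_kx/2-A_k(t-x,t))/g\}$ is a mean-one martingale in $x$. Doob's inequality gives the first estimate:
$$\mathbb E\sup_{x\le t}\big[\tfrac12\lambda_k(t-x)-A_k(x,t)\big]\le\ell.\tag{9}$$

By LP duality, there is $y\ge0$ with $y\cdot\lambda=1$ and $y\cdot s(u)\le\bar\gamma$ for every allocation $u$. Thus $y\cdot V$ dominates the workload of an M/G/1 queue with speed $\bar\gamma$, arrival rate $|\alpha|$, and mean requirement $1/|\alpha|$. The Pollaczek–Khinchine formula and (8) imply
$$\frac1{2|\alpha|(\bar\gamma-1)}\le y\cdot w\le\frac{\ell|q|}{\nu_{\min}}.$$
Since $|\alpha|\le K\nu_{\max}$, we obtain the second estimate:
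$$1/\varepsilon\le1+2K\ell\Lambda|q|.\tag{10}$$

### A.4 Proof of Lemma 3

Run the benchmark until a fixed time $t_0$, and relabel that time as zero. In this proof, $N_a$ and $\tilde N_a$ are the benchmark's transition counts and compensated counts. After time $L\tau$, continue the counts as independent Poisson processes with rates $\nu_a$.

*Windows.* Window $i$ opens at the later of $t_i$ and the closing time of the preceding window of type $a_i$. It closes when the integrated intensity of $N_{a_i}$ within it reaches $\theta$. Let $Y_i$ be the number of transitions of type $a_i$ in the window.

For a function $\phi$ of at most linear growth, evaluate $\mathbb E\phi(y+\mathrm{Poisson}(x))$ at the current count $y$ and the remaining integrated intensity $x$ of window $i$. The Poisson backward equation shows that this is a square-integrable martingale. It starts at $\mathbb E\phi(\mathrm{Poisson}(\theta))$, is constant until $t_i$, and ends at $\phi(Y_i)$.

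These martingales have finite variation, and those of different windows have no common jumps. Their covariations therefore vanish. In particular, a product over distinct windows is a martingale when all but one of its factors are bounded.

*Change of measure.* Let $Y$ be Poisson with mean $\theta$ and median $y_0$. Put $\psi(y)=\operatorname{sign}(y-y_0)$ for $y\ne y_0$, and choose $\psi(y_0)\in[-1,1]$ so that $\mathbb E\psi(Y)=0$. Define
$$h=\mathbb E[\psi(Y)(Y-\theta)]=\mathbb E|Y-y_0|.$$
By Hölder's inequality and $\mathbb E(Y-\theta)^4=\theta+3\theta^2$,
$$h\ge\tfrac12\mathbb E|Y-\theta|\ge\frac{\theta^{3/2}}{2\sqrt{\theta+3\theta^2}}\ge\frac{\sqrt\theta}4.$$

For $\sigma\in\{-1,1\}^n$, use a Riesz product to define
$$\mathbb E_\sigma f=\mathbb E\Big[f\prod_i\big(1+\sigma_i\psi(Y_i)\big)\Big].$$
The martingale property shows that $\mathbb E_\sigma1=1$ and $\mathbb E_\sigma(Y_i-\theta)=h\sigma_i$. It also shows that $\mathbb E_\sigma f$ is known at stage $m$ if $f$ is determined by time $m\tau$. The product is nonnegative and averages to one over $\sigma$, so the function $\sigma\mapsto\mathbb E_\sigma f$ has $L^1$ norm at most $\mathbb E|f|$.

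Set
$$W_m(\sigma)=\mathbb E_\sigma\Big[\frac1\tau\int_{(m-1)\tau}^{m\tau}u(x)\,dx\Big]-\delta.$$
This array is known at stage $m$ and has zero row sums.

*The remaining imbalance.* Let $t=m\tau$. Let $N_a^\circ$ be the compensated count of type $a$ over the part of $(0,t]$ outside the windows of type $a$. Let $N_a^+$ be the compensated count over the parts after $t$ of those windows of type $a$ that have $t_i<t$. Let $B_a$ be the integrated intensity of these latter parts. Then
$$\tilde N_a(t)+N_a^+=N_a^\circ+\sum_{i:\,a_i=a,\ t_i<t}(Y_i-\theta).$$
The martingale defining $N_a^\circ$ shares no jumps with the window martingales, so $\mathbb E_\sigma N_a^\circ=0$. Using (1), (3), and (4), we find
$$X_m(\sigma)=\mathbb E_\sigma\Big[Q(t)-Q(0)+\sum_a\Delta_aN_a^+\Big].$$
The $N_a^+$ are orthogonal and have second moments $\mathbb EB_a$. Writing $a\ni k$ when $a$ enters or leaves class $k$, we get
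$$\|X_{m,k}\|_1\le\mathbb EQ_k(t)+\mathbb EQ_k(0)+\Big(\sum_{a\ni k}\mathbb EB_a\Big)^{1/2}.\tag{11}$$

The quantity $B_a$ is the content of a buffer that receives $\theta$ every $\tau_a$ time units and drains at rate $\nu_a(u(\cdot))$. As $\theta/\tau_a\le\nu_a/2$,
$$B_a\le\theta+\sup_{0\le x\le t}\Big[\tfrac12\nu_a(t-x)-\int_x^t\nu_a(u(y))\,dy\Big].$$
For outside arrivals this gives $B_a\le\theta$. For $a=(k,k')$ with $k\ge1$, (8) and (9) give
$$\mathbb EB_a\le\theta+p_{k,k'}\big(\mathbb EV_k(t)+\ell\big).$$
Since $P'\mathbb EV(t)\le\mathbb EV(t)$ and $D(\theta+\ell)\le2b^2$, it follows that
$$\sum_{a\ni k}\mathbb EB_a\le2b^2+2\mathbb EV_k(t).\tag{12}$$

*Averaging.* Average the $W_m$ over $t_0\in[0,t^*]$, and let $t^*\to\infty$ along the sequence defining $\delta$. The averages are bounded functions on a finite set, so a subsequence converges. In the limit, $W_m+\delta$ is nonnegative and has mean $\delta$. This gives $\|W_{m,j,k}\|_1\le2\delta_{j,k}$.

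The function $X_m$ is affine in the $W_{m'}$. Hence (11), (12), and Jensen's inequality yield
$$\|X_{m,k}\|_1\le2q_k+\sqrt{2b^2+2w_k}\le2z_k.\qquad◇$$

### A.5 Proof of Lemma 4

Put $p=1+1/r$ and $\rho=\kappa/\sqrt r$, where $\kappa\le1/64$ is a small absolute constant. Write $\mathrm i=\sqrt{-1}$. Steps 1 and 2 follow Beckner's method [3], with Poisson variables in place of random signs on one side.

*Step 1: one variable.* Let $\zeta=(\mathrm{Poisson}(v)-v)/\sqrt v$, and let $\sigma$ be a uniform sign. We claim that
$$\|A+\mathrm i\rho B\zeta\|_r\le\|A+B\sigma\|_p\qquad\text{for all }A,B\in\mathbb C.\tag{13}$$

For $|t|\le\sqrt v$ we have $\mathbb Ee^{t\zeta}\le e^{t^2}$. By Chernoff's bound, $\varphi=\min\{\zeta^2,\sqrt v|\zeta|\}$ satisfies $\mathbb P(\varphi\ge x)\le2e^{-x/4}$. Since $|\zeta|\le\sqrt\varphi+\varphi/\sqrt v$ and $v\ge r$,
$$\|\zeta\|_r\le C\sqrt r,\qquad\mathbb E\big[\zeta^2e^{\varphi/8}\big]\le C.$$
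If $|B|\ge2|A|$, the left side of (13) is at most $|B|/2+C\kappa|B|\le|B|$, while the right side is at least $|B|$.

Otherwise, normalize to $A=1$ and $B=x+\mathrm iy$ with $|B|<2$. Put $g=\mathrm i\rho B\zeta$. Every complex $g$ satisfies
$$\log|1+g|\le\operatorname{Re}g+\min\{|g|^2/2,\,2|g|\}.$$
With $\Psi=\min\{r|g|^2,4r|g|\}$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E|1+g|^r\big)^2\le\mathbb Ee^{-2\kappa\sqrt r\,y\zeta}\;\mathbb Ee^{\Psi}.$$
The first factor is at most $e^{4\kappa^2ry^2}$. For the second, note that $\Psi\le\varphi/8$ and $\Psi\le\kappa^2|B|^2\zeta^2$. Hence
$$\mathbb Ee^\Psi\le1+\mathbb E[\Psi e^\Psi]\le1+C\kappa^2|B|^2.$$
As $y^2+x^2/r\le4$, a sufficiently small $\kappa$ gives
$$\|1+g\|_r^2\le\exp\{C\kappa^2(y^2+x^2/r)\}\le1+y^2+x^2/r.$$

Bonami's two-point inequality [5] states that $\|1+x\sigma\|_p^2\ge1+(p-1)x^2$ for real $x$ and $1\le p\le2$. Together with the reverse Minkowski inequality for the exponent $p/2$, it gives
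$$\|1+B\sigma\|_p^2=\|(1+x\sigma)^2+y^2\|_{p/2}\ge1+x^2/r+y^2.$$
This proves (13).

*Step 2: many variables.* Let $\bar\xi_i=(\Pi_i(v)-v)/\sqrt v$. These are independent copies of $\zeta$. Every multilinear polynomial $f$ satisfies $\|f(\mathrm i\rho\bar\xi)\|_r\le\|f\|_p$. To see this, apply (13) in the last variable, exchange the $L^r$ and $L^p$ norms by Minkowski's inequality (valid because $r\ge p$), and use induction on $n$.

For a $v$-noise $\xi$, the differences $\bar\xi_i-\xi_i$ are independent and centered conditionally on $\xi$. Multilinearity gives $f(\mathrm i\rho\xi)=\mathbb E[f(\mathrm i\rho\bar\xi)\mid\xi]$. By Jensen's inequality,
$$\|f(\mathrm i\rho\xi)\|_r\le\|f\|_p.\tag{14}$$

*Step 3: truncation.* Discard any $f_j$ that vanish identically, and normalize the others to have $\|f_j\|_1=1$. Reveal $\sigma_1,\sigma_2,\dots$ in order. Let $i^*$ be the first index $i$ at which $\mathbb E[|f_j|\mid\sigma_1,\dots,\sigma_i]>nS$ for some $j$, with $i^*=n$ if there is none.

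Doob's inequality gives $\mathbb P(i^*<n)\le1/n$. Revealing one uniform sign can at most double a nonnegative conditional expectation. All the conditional expectations at $i^*$ are therefore at most $2nS$.

For any function $f$ on the cube, define
$$f^\circ=\mathbb E[f\mid\sigma_1,\dots,\sigma_{i^*}]+\sum_{i>i^*}\mathbb E[f\sigma_i]\,\sigma_i.$$
This map is linear and fixes each coordinate function. It preserves dependence on an initial segment of the coordinates, because $i^*$ is a stopping time. Moreover,
$$\|f_j^\circ\|_1\le1+n\,\mathbb P(i^*<n)\le2,\qquad\|f_j^\circ\|_\infty\le3nS.$$
Hence $\|f_j^\circ\|_p\le2(3nS)^{1/r}\le2e$.

Identify $f^\circ$ with its multilinear extension, and set
$$f^\sharp(x)=\rho^{-1}\operatorname{Im}f^\circ(\mathrm i\rho x).$$
Properties (i) and (ii) follow from those of $f^\circ$, and (iii) follows from (14). ◇

### A.6 Proof of Theorem 1

Lemmas 1 and 2 give the bound on $|F|$ and part (i). It remains to analyze the policy of Section 5.4.

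*The observed noise.* Generate the potential transitions counted in $\xi_i$ by time-changing a separate unit-rate Poisson process $\Pi_i$. Their intensity depends only on those $\xi_{i'}$ with $t_{i'}<t_i$. Their integrated intensity is at most $2\nu_{a_i}T\tau_{a_i}\le v$. Thus $\xi$ is a $v$-noise.

By Lemma 4 and Markov's inequality, each function $f$ in our family satisfies $|f^\sharp(\xi)|\le eC\sqrt r\|f\|_1$, except with probability at most $e^{-r}$. Also $\beta\le12/\sqrt T$. By Lemma 3, we can therefore fix $C_1\ge34$ so that each scalar test in (6) fails with probability at most $e^{-r}$.

*One epoch.* Define
$$Z(t)=\sum_a\Delta_aN_a(t),\qquad U(t)=R\int_0^t\big(s(u(x))-s(\bar u)\big)\,dx.$$
By (1) and (5),
$$Z(t)+\eta t\mathbf 1=\sum_a\Delta_a\tilde N_a(t)-U(t).\tag{15}$$
Let $\Omega_k$ be the supremum of $|Z_k(t)+\eta t|$ over the epoch. The function $U$ is linear on each stage and constant after a failed test.

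Let $t_{a,m}$ be the largest multiple of $T\tau_a$ strictly below $mT\tau$. Suppose that the tests pass through stage $m$. Applying $\sharp$ to (4), and using (7) and $\beta Th=\sqrt v$, gives
$$U(mT\tau)=\sum_a\Delta_a\tilde N_a(t_{a,m})-\beta TX_m^\sharp(\xi).\tag{16}$$
This also holds for $m=0$, with $t_{a,0}=0$ and $X_0=0$.

For $t$ in such a stage $m$, $U(t)$ is a convex combination of its two endpoint values. Hence (6), (15), and (16) imply
$$|Z_k(t)+\eta t|\le Tz_k+\max_{m'\in\{m-1,m\}}\Big|\sum_a\Delta_{a,k}\big(\tilde N_a(t)-\tilde N_a(t\wedge t_{a,m'})\big)\Big|.\tag{17}$$
Each sum in (17) is a martingale with jumps of size at most one. Its predictable variation through stage $m$ is at most $2Dv=16Tb^2$.

We use Bernstein's inequality in the form given in [16]. If a martingale starts at zero, has jumps of size at most one, and has predictable variation at most $V$, then its absolute value ever reaches $x$ with probability at most $2\exp\{-x^2/(2x+2V)\}$. So each sum in (17) stays within $Tb$ through stage $m$, except with probability at most $2e^{-T/34}\le2e^{-r}$.

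Let $\mathcal E$ be the event that all tests pass and all these sums stay within $Tb$. On $\mathcal E$ we have $\Omega_k\le2Tz_k$. Our family has $S=L(M(K+1)+K)$ members, and $n\le LKD$. For any given $C_2$, we can therefore choose $C_3$ so that the condition on $r$ in Lemma 4 holds and
$$\mathbb P(\mathcal E^c)\le(S+4LK)e^{-r}\le(DL)^{-2}.$$

Whether or not $\mathcal E$ occurs, (6), (15), and (16) give
$$\Omega_k\le Tz_k+2\sum_{a\ni k}\sup_t|\tilde N_a(t)|.$$
Each $\tilde N_a$ has predictable variation at most $Lv$ over the epoch. Integrating Bernstein's inequality yields
$$\|\Omega_k\|_4\le Tz_k+CD\sqrt{Lv}\le CTz_k\sqrt{DL}.$$
Applying Cauchy–Schwarz on $\mathcal E^c$, we conclude that
$$\mathbb E\Omega_k^2\le4T^2z_k^2+\|\Omega_k\|_4^2\,\mathbb P(\mathcal E^c)^{1/2}\le(C_0Tz_k)^2,\tag{18}$$
where $C_0$ is absolute and does not depend on $C_2$ or $C_3$.

*Successive epochs.* We have $z_k/b\le2\ell(1+|q|/b)$, and (10) gives $1/(\varepsilon b)\le G$. Thus
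$$\frac{z_k}{\eta\tau}=DK\ell\Lambda\cdot\frac{z_k}{b}\cdot\frac1{\varepsilon b}\le G^3.$$
Take $C_2=3C_0$. The downward drift $\eta LT\tau$ over one epoch is then at least $3C_0Tz_k$.

Now let $Z$ accumulate potential transitions over all epochs. While class $k$ is nonempty, its potential departures are real. Its real arrivals are always among its potential arrivals. Consequently,
$$Q_k(t)\le\sup_{x\le t}\big(Z_k(t)-Z_k(x)\big).$$

Let $\Omega^{(0)},\Omega^{(1)},\dots$ be the values of $\Omega_k$ in the epoch containing $t$ and in the successively earlier epochs, extended by independent copies. They are i.i.d., because the potential transitions do not depend on the queue lengths. Splitting $(x,t]$ at epoch boundaries gives
$$Q_k(t)\le2\Omega^{(0)}+2\Omega^{(1)}+\sup_{j\ge1}\sum_{i=2}^j\big(2\Omega^{(i)}-3C_0Tz_k\big).$$

Kingman's bound [11] states that a random walk whose steps have mean $-x<0$ and variance $V$ has expected supremum at most $V/(2x)$. By (18), the steps here have mean at most $-C_0Tz_k$ and variance at most $4(C_0Tz_k)^2$. Therefore
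$$\mathbb EQ_k(t)\le6C_0Tz_k.$$
Since $T=C_1C_3\log G$, this is (2). ◇

## B Proofs for Section 6

### B.1 Proof of Theorem 2

Give each large customer weight one and each small customer weight $1/m$. Weight arrives at rate $n(1+1/m)$. When all servers are busy at classes where their rates are positive, weight is removed at rate $n(1+1/m)+n/m^2$.

*Upper bound.* Let $B=\lceil\omega^{-1}\log(16d+1)\rceil$. Assign an arrival of large class $i$ to server $i$ if that server has fewer than $B$ assigned customers, and to the helper otherwise. Each server gives priority to its assigned customers, and otherwise works on small customers. Break ties uniformly at random. By memorylessness, this bookkeeping defines a policy in our model.

Let $x_i$ and $O$ be the numbers of customers assigned to server $i$ and to the helper. Let $Y$ be the total weight of the small customers. The $x_i$ are independent birth–death chains on $\{0,\dots,B\}$, with stationary law $\varpi_x\propto(1-\omega)^{-x}$. In particular,
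$$\varpi_B=\frac{\omega}{1-(1-\omega)^{B+1}}\le\omega+\frac1{2m}.$$

Define $g(0)=0$ and, for $x<B$,
$$g(x+1)-g(x)=\varpi_B(\varpi_0+\dots+\varpi_x)/\varpi_x.$$
These increments lie in $[0,1]$, because $(\varpi_0+\dots+\varpi_x)/\varpi_x$ increases in $x$ to $1/\varpi_B$. By detailed balance, $g(x_i)$ has drift $\varpi_B-\mathbf 1\{x_i=B\}$.

Write $\langle\cdot\rangle$ for the upper limit of a time-averaged expectation. Suppose that $\Phi\ge0$, and that $\Phi+\Psi$ has absolute drift and quadratic variation rate at most $Cn$. Suppose also that its drift is at most $-n\zeta$ whenever $\Phi>0$. Then $(\Phi+\Psi)^2$ has drift at most $-2n\zeta\Phi+Cn(|\Psi|+1)$, so Dynkin's formula gives
$$\langle\Phi\rangle\le C\big(\langle|\Psi|\rangle+1\big)/\zeta.\tag{19}$$

First take $\Phi=O$ and $\Psi=\sum_i(g(x_i)-\mathbb E_\varpi g)$. When $O>0$, the drift is $n\varpi_B-\mu_0\le-n/(2m)$. Independence gives $\langle|\Psi|\rangle\le B\sqrt n$. Hence $\langle O\rangle\le CmB\sqrt n$.

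Next take $\Phi=Y$ and $\Psi=O+\sum_i(x_i-\mathbb E_\varpi x)$. When $Y>0$, all servers are busy and the drift is $-n/m^2$. By (19), the mean number of small customers satisfies
$$m\langle Y\rangle\le Cm^4B\sqrt n=CBn.$$
The policy treats classes of the same kind symmetrically. Hence $J(\bar F)\le CBn\le C(Km/d)\log d$.

*Lower bound.* Consider a policy using only $F$. We may assume that $|q|\le n\omega^{-1}\log m$, since otherwise the bound already holds. Count effort that produces no service as idleness.

Call a small class $k$ *heavy* if $q_k>\omega^{-2}$. There are at most $n\omega\log m$ heavy classes. Let $\iota_i(t)$ be the fraction of the effort of server $i$ that is idle or given to heavy classes. Let $\bar\iota_i$ be its limiting time-averaged mean, along a sequence of horizons chosen as for (3).

By (3), the total idle capacity is $n/m^2$ in units of weight, and each heavy class uses capacity $1/m$. Thus
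$$(1-\omega)\sum_{i\le n}\bar\iota_i\le\frac n{m^2}+\frac{n\omega\log m}m\le\frac{2n\omega\log m}{m}.$$
Also $|F|\le4dn$ and $\omega\le1/9$. It follows that at least $n/4$ of the servers $1,\dots,n$ have at most $8d=\omega m$ skills and satisfy $\bar\iota_i\le12\omega(\log m)/m$.

Fix such a server $i$. Let $V$ be $Q_i$ plus the weight in the non-heavy small classes for which it is trained. Then $\langle V\rangle\le q_i+1/\omega$.

Put $a=9\omega\le1$ and $\phi=e^{-aV}$. Service by other servers can only increase $\phi$. Using $e^x-1\ge x$ and $e^{-a}-1\ge-a+a^2/3$, we find that the drift of $\phi$ is at least
$$\phi\big[-a+a^2/3-a\omega+a(1-\omega)(1-\iota_i)\big]\ge a(\omega\phi-\iota_i).\tag{20}$$
Since $\phi$ is bounded, its time-averaged mean along the chosen horizons is asymptotically at most $\bar\iota_i/\omega$. Jensen's inequality now gives
$$9\omega\Big(q_i+\frac1\omega\Big)\ge\log\frac m{12\log m}.$$
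For $m$ above an absolute constant, this implies $q_i\ge(\log m)/(18\omega)$. Summing over the $n/4$ servers gives
$$J(F)\ge\frac{n\log m}{72\,\omega}\ge\frac1C\,\frac{Km}{d}\log K.\qquad◇$$

### B.2 Proof of Proposition 1

Under full flexibility, any nonidling policy makes the total number of customers an M/M/1 queue. This gives both bounds on $J(\bar F)$.

(i) Suppose that $d_k$ servers are trained for class $k$ and that $q$ is finite. By (3), the class must be nonempty for at least a fraction $1/(2d_k)$ of the time. Hence $J(F)\ge\sum_k1/(2d_k)\ge K^2/(2|F|)$.

(ii) The diagonal allocation attains $\bar\gamma$. Effort can be shifted from every class to class 1, and from class 1 to every class. The shifting argument of Appendix A.2 therefore shows that $F$ is capacity effective.

Consider a policy using only $F$ with finite $q$, and let $\delta$ be its average allocation. At least $K/2-1$ classes $k\ge2$ have $\delta_{1,k}\le2/K$. For these classes, (3) gives $1-\delta_{k,k}\le3/K$.

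Put $a=18/K$ and $\phi=e^{-aQ_k}$. As in (20), the drift of $\phi$ is at least $a\big(a\phi/3-(1-u_{k,k})\big)$. The time-averaged mean of $\phi$ along the horizons defining $\delta$ is therefore asymptotically at most $1/2$. Jensen's inequality gives $q_k\ge(K\log2)/18$, and summing over these classes completes the proof. ◇
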